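# How Many Columns Does Simplicial Decomposition Need? Exact Termination with Nonlinear Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many columns simplicial decomposition must generate to find an *exact* minimizer of a continuously differentiable, pseudo-convex function over a polytope, when the master problems are solved exactly. Let the polytope have dimension $n$ and be described by $m$ nonnegative variables, scaled to be at most one. Let $\delta^*$ be the smallest positive component of an optimal solution.

We give a nonlinear column generation method, with polynomially solvable subproblems, that terminates after $O(n^2+n\log(m/\delta^*))$ columns and never keeps more than $n+3$ in the master problem. No Lipschitz constant, growth condition or nondegeneracy assumption is involved. The quadratic term is unavoidable: every rule that examines the objective only near the hull of its columns, randomized or not, needs $n^2/8-2$ columns in expectation for some smooth convex function on the cube with $\delta^*\ge 1/3$.

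A second rule, for which we claim no polynomial implementation, depends only doubly logarithmically on $\delta^*$. With a matching lower bound, it shows that the worst-case count is $\Theta(n^2\log m)$ when $m\ge n^{1+\varepsilon}$ and $\delta^*\ge 2^{-m^4}$.

## 1 Introduction

A simplicial decomposition method minimizes the objective over the convex hull of a few feasible points, called columns, and uses the result to choose new columns. With extreme point columns the method is finite (von Hohenbalken, 1977), but the bound obtained by counting extreme points is exponential.

Larsson, Patriksson and Rydergren (1997) proposed to obtain non-extreme columns from a nonlinear subproblem and to prolong them towards the boundary. Their experiments showed fewer iterations and smaller master problems, while their theory gave asymptotic convergence. Their work raises a basic question. If columns may be arbitrary feasible points, chosen as well as the available information allows, how many are needed before the master problem contains an optimal solution?

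We answer this question up to a constant factor for two broad classes of problems. Table 1 summarizes the results. The polytope has dimension $n$ and at most $m$ nonnegative variables, and $\delta^*$ is the smallest positive component of an optimal solution. In a network, $\delta^*$ is the smallest nonzero scaled flow or residual capacity. The upper bounds depend on the objective only through this number.

**Table 1.** Worst-case number of columns for exact termination, for large $n$ and fixed $\varepsilon>0$.

| Problem class | Lower bound | Upper bound | Polynomial subproblems |
|---|---|---|---|
| $2n\le m\le 2^n$, $\delta^*\ge2^{-n}$ | $n^2/8-2$ | $O(n^2)$ | yes |
| $m\ge n^{1+\varepsilon}$, $\delta^*\ge 2^{-m^4}$ | $\Omega(n^2\log m)$ | $O(n^2\log m)$ | not claimed |
| Products of simplices, any $\delta^*$ | $n^2/8-2$ | $O(n^2\log n)$ | yes |
| $m\ge4n$, any $\delta^*$ | $\Omega(n^2\log(m/n))$ | $O(n^3\log n\log m)$ | not claimed |

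One mechanism lies behind both sides of the first row. Capturing an unknown point of a $k$-dimensional face takes about $k$ columns in that face. When the solution turns out to lie in a smaller face, many of these columns become useless, and this can happen on the order of $n$ times. Our method pays the price once per face and otherwise uses one prolonged column per iteration. The lower bound shows that the repeated payment cannot be avoided.

Section 2 states the problem and reviews earlier work. Section 3 presents the method and proves its finite convergence. Section 4 treats solutions with very small components, and Section 5 contains the lower bounds. Applications follow in Section 6 and conclusions in Section 7.

## 2 Background and Motivation

### 2.1 The Simplicial Decomposition Scheme

We study the problem

[NLP]
$$\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^m \mid Ax=b,\ x\ge0\},$$

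where $X$ is a polytope of dimension $n\ge1$, and $f$ is pseudo-convex and continuously differentiable on $X$. We assume that $X\subseteq[0,1]^m$. Any polytope defined by $m$ inequalities takes this form when its scaled slacks are used as variables. Note that $m\ge n+1$.

Throughout, $x^*$ is a fixed, arbitrary optimal solution, and
$$\delta^*=\min\{x_i^*\mid x_i^*>0\}.$$

Given a restriction $X_t\subseteq X$, spanned by finitely many columns, the iterate $x^t$ is an exact solution to the restricted master problem

[RMP]
$$\min_{x\in X_t}f(x).$$

It is optimal in [NLP] if and only if it solves

[LP]
$$\min_{x\in X}\nabla f(x^t)^Tx .$$

We count all columns ever generated, including the starting point and those later dropped. Our upper bounds use the master problem only through the following fact.

**Lemma 1 (What a master problem reveals).** *If $x^t$ solves* [RMP] *but not* [NLP], *then the open half-space*
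$$H_t=\{x\mid\nabla f(x^t)^T(x-x^t)<0\}$$
*contains $x^*$ and is disjoint from $X_t$.*

*Proof.* Since $f(x^*)<f(x^t)$, pseudo-convexity gives $x^*\in H_t$. Disjointness is the first-order optimality condition for [RMP]. □

### 2.2 Earlier Work

The classical method takes its columns from [LP] (Holloway, 1974; von Hohenbalken, 1977). Hearn et al. (1987) studied its finiteness when the master problem has limited size. Wolfe's minimum norm point method, a variant with column dropping, can take exponentially many steps (De Loera et al., 2020; Disser and Mosis, 2026). Linear rates are known for smooth, strongly convex objectives, with constants that depend on the condition number (Lacoste-Julien and Jaggi, 2015).

For nonlinear column generation, García et al. (2003) proved finite convergence under additional regularity assumptions. We know of no polynomial bound on the number of columns for that scheme under the assumptions of Section 2.1.

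Cutting plane methods give exact solutions to linear programs, and to convex programs whose minimizers have a known arithmetic structure (Grötschel et al., 1988; Jiang, 2023; Dadush et al., 2026). We borrow from this literature the idea of passing to a subspace when the localization set becomes thin, while keeping track of a volume. The role of $\delta^*$ resembles that in the termination analysis of Ye (1992), although no bound on the multipliers is needed here. In [NLP], however, the solution has no arithmetic structure, and a nearly optimal point may be far from it.

The closest general bound that we know of follows from the reweighting method of Clarkson (1995); see also Brönnimann and Goodrich (1995). Applied to the $N$ extreme points of $X$, it gives on the order of $n^3\log N$ columns, up to a logarithmic factor. In terms of $m$ this is about $n^4\log m$. It requires weights on all extreme points, and master problems with on the order of $n^2$ columns. Section 4 builds on that idea.

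## 3 Simplicial Decomposition with Inscribed Ellipsoid Columns

### 3.1 The Column Generation Phase

For $Z\subseteq\{1,\dots,m\}$, let
$$S_Z=\{x\in\operatorname{aff}X\mid x_i=0,\ i\in Z\}.$$
Let $B_Z(x,r)$ be the closed Euclidean ball in $S_Z$ with centre $x$ and radius $r$. The method maintains a set $Z$ of variables known to vanish at $x^*$, and a polytope $K\subseteq S_Z$ that records the gradients seen so far.

For a full-dimensional ellipsoid $E$ in $S_Z$, let $|E|$ be the product of its semi-axes, with $|E|=1$ in dimension zero. The subproblem is that of the inscribed ellipsoid method of Tarasov et al. (1988):

[IEP]
$$\omega(K)=\max\{\,|E| \mid E\subseteq K\text{ is an ellipsoid}\,\}.$$

This is a convex program. We only need an ellipsoid with $|E|\ge0.99\,\omega(K)$, and we denote its centre by $z$.

Suppose for now that a number $\delta\in(0,\delta^*]$ is known, and put
$$\alpha=\frac{\delta}{40n},\qquad \rho=\frac{\alpha^2}{2n}.$$

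We want the next restriction to contain the whole ball $B_Z(z,\rho)$. At the first iteration in a given space $S_Z$, we surround the centre by a small simplex, called the *frame*. At later iterations we prolong $z$ away from the centre of the frame. This adapts the extension step of Larsson et al. (1997), and it produces the required ball with a single new column.

### 3.2 A Summary of the Method

0. (*Initialization*): Choose $x^0\in X$. Let $t=0$, $Z=\emptyset$, and $K=\{x\in\operatorname{aff}X\mid-\rho\le x_i\le1+\rho\text{ for all }i\}$.
1. (*Termination criterion*): Stop if $x^t$ solves [LP].
2. (*Nonlinear subproblem*): Find an ellipsoid $E\subseteq K$ with $|E|\ge0.99\,\omega(K)$. Let $z$ be its centre.
3. (*Face reduction*): If $z_i<\alpha$ for some $i\notin Z$, add one such $i$ to $Z$, replace $K$ by $K\cap S_Z$, and return to Step 2.
4. (*Set augmentation*): If the current space $S_Z$ has no frame, let $c=y=z$. Take as its frame the vertices of a full-dimensional regular simplex in $S_Z$ with centre $c$ and circumradius $\alpha$ (the point $c$ if $\dim S_Z=0$). Otherwise, generate the column
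$$y=z+\alpha(z-c). \tag{1}$$
In either case, let $X_{t+1}$ be the convex hull of $x^t$, $y$ and the current frame.
5. (*Multidimensional search*): Find a minimizer $x^{t+1}$ of $f$ over $X_{t+1}$.
6. (*Update*): Replace $K$ by $\{x\in K\mid\nabla f(x^{t+1})^T(x-z)\le0\}$. Increase $t$ by one and go to Step 1.

Each master problem has at most $n+3$ columns.

### 3.3 Finite Convergence of the Method

We begin with a version of the inequality of Tarasov et al. (1988). The short proof is included for completeness.

**Lemma 2 (Two inscribed ellipsoids).** *Let $K$ be a convex body of dimension at least one. Let $E,E'\subseteq K$ be full-dimensional ellipsoids such that the centre of $E$ is not interior to $E'$. Then*
$$\omega(K)^2\ge\tfrac{10}{9}\,|E|\,|E'|.$$

*Proof.* The statement is affinely invariant. We may therefore assume that $E=DB$ and $E'=a+D^{-1}B$, where $B$ is the unit ball and $D$ is a positive diagonal matrix. Then $|E||E'|=1$, and the hypothesis says that $\|Da\|\ge1$.

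If $\|a\|\le2/3$, some diagonal entry of $D$ is at least $3/2$. By convexity, $K$ contains the ellipsoid $\frac12a+\frac12(D+D^{-1})B$. All its semi-axes are at least one, and one is at least $13/12$. Since $(13/12)^2>10/9$, the claim follows.

Suppose that $\|a\|>2/3$, and let $s$ be the support function of $K$. Then $s(u)\ge\|Du\|$ and $s(u)-a^Tu\ge\|D^{-1}u\|$. Hence $s(u)(s(u)-a^Tu)\ge\|u\|^2$, with both factors nonnegative, so
$$s(u)\ge\tfrac12a^Tu+\sqrt{\|u\|^2+\tfrac14(a^Tu)^2}.$$
Thus $K$ contains $\frac12a+(I+\frac14aa^T)^{1/2}B$, and $\omega(K)^2\ge1+\frac14\|a\|^2\ge\frac{10}9$. □

The next lemma validates Step 4.

**Lemma 3 (The columns surround the centre).** *In Step 4, $B_Z(z,\rho)\subseteq X_{t+1}\subseteq X$.*

*Proof.* By Step 3, $z_i\ge\alpha$ and $c_i\ge\alpha$ for $i\notin Z$. The frame therefore lies in $X$. In particular $c_i\le1$, so (1) gives $y_i\ge0$ for $i\notin Z$, and $y\in X$.

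The hull of the frame contains $B_Z(c,\alpha/n)$, which settles the case of a new frame. Otherwise $z=(y+\alpha c)/(1+\alpha)$. The set $X_{t+1}$ then contains the ball about $z$ of radius $\alpha^2/(n(1+\alpha))\ge\rho$. □

We next validate Steps 3 and 6. The master problem is essential here, since a gradient evaluated at $z$ itself could cut arbitrarily close to $x^*$.

**Lemma 4 (A ball around the solution survives).** *Let $\delta\le\delta^*$. Until an optimal iterate is found, $x^*\in S_Z$ and $B_Z(x^*,\rho)\subseteq K$.*

*Proof.* This holds initially. Suppose that Step 3 selects the index $i$. We must show that $x_i^*=0$. If $\dim S_Z=0$, then $x_i^*=z_i<\delta$, and we are done.

Otherwise, let $h=1/(20n)$ and $E'=(1-h)E+hx^*\subseteq K$. Then $|E'|\ge(1-h)^n|E|\ge0.95|E|$. Since $\frac{10}9\cdot0.95\cdot0.99^2>1$, Lemma 2 forces $z\in E'$. All components of points in $K$ are at least $-\rho$, so $z_i\ge hx_i^*-\rho$. Consequently
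$$x_i^*<(\alpha+\rho)/h\le40n\alpha=\delta\le\delta^*,$$
and $x_i^*=0$.

In Step 6, suppose that $x^{t+1}$ is not optimal, and let $g=\nabla f(x^{t+1})$. Let $u$ be parallel to $S_Z$, with $\|u\|\le\rho$. Then $z-u\in X_{t+1}$ by Lemma 3, and Lemma 1 gives
$$g^Tx^*<g^Tx^{t+1}\le g^T(z-u). \tag{2}$$
Hence $x^*+u$ satisfies the new inequality. □

We can now prove the main upper bound.

**Theorem 5 (Exact termination).** *If $\delta\le\delta^*$, the method finds an optimal solution to* [NLP] *after at most $1+55n\ln(7m/\delta)$ master problems. It generates at most*
$$\tfrac12(n+1)(n+2)+1+55n\ln(7m/\delta)$$
*columns. If no lower bound on $\delta^*$ is known, a restarted version generates $O(n^2+n\log(m/\delta^*))$ columns.*

*Proof.* Let $k=\dim S_Z$ and $\Psi=\ln(\omega(K)/\rho^k)$. By Lemma 4, $\Psi\ge0$ until an optimal iterate is found. The initial $K$ has diameter at most $2\sqrt m$, so initially $\Psi\le n\ln(\sqrt m/\rho)$.

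Consider Step 6 with $x^{t+1}$ not optimal. Taking $u=0$ in (2) shows that $g^Tx$ is not constant on $S_Z$. Thus $z$ is not interior to any ellipsoid $E'$ in the new set. By Lemma 2,
$$|E'|\le\frac{0.9}{0.99}\,\omega(K)=\frac{10}{11}\,\omega(K).$$
So $\Psi$ decreases by at least $\ln(11/10)>1/11$.

Consider Step 3. Either $S_Z$ and $K$ are unchanged, or the dimension drops by one. In the latter case, let $E'$ be a largest ellipsoid in the new set, and let $h=1/(n+1)$. The old $K$ contains $(1-h)E'+hB_Z(x^*,\rho)$, where the ball is taken in the old space. This sum contains a right cylinder of half-height $h\rho$ over a translate of $(1-h)E'$. Therefore, for the old $K$,
$$\omega(K)\ge(1-h)^{k-1}h\rho\,|E'|\ge\frac{\rho\,|E'|}{e(n+1)}.$$
So $\Psi$ increases by at most $\ln(e(n+1))$, and this happens at most $n$ times.

Since $\rho=\delta^2/(3200n^3)$ and $n+1\le m$, the number of master problems with a non-optimal solution is at most
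$$11n\ln\frac{e(n+1)\sqrt m}{\rho}\le55n\ln\frac{7m}\delta .$$
There is at most one frame for each dimension $k=0,\dots,n$, with $k+1$ columns. Each iteration without a new frame adds one column, and the first iteration has a new frame. Including $x^0$, we obtain the stated count.

If $\delta^*$ is unknown, run the method with $\delta=2^{-L_j}$, where $L_j=2^j(n+\lceil\log_2m\rceil)$ and $j=0,1,\dots$. Abandon a trial if it breaks down, or exceeds the bounds on iterations or subproblem work that hold when $\delta\le\delta^*$. Lemma 3 does not use this inequality, so all columns are feasible. Trial $j$ generates $O(nL_j)$ columns and succeeds if $2^{-L_j}\le\delta^*$. Summing the geometric series completes the proof. □

The set $K$ is described by $2m+O(n\log(m/\delta))$ inequalities, contains a ball of radius $\rho$, and has diameter at most $2\sqrt m$. Step 2 therefore takes a number of arithmetic operations polynomial in $m$ and $\log(1/\delta)$ (Khachiyan and Todd, 1993).

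## 4 Solutions with Very Small Components

For very small $\delta^*$, the second term in Theorem 5 dominates. We now show that its dependence on $\delta^*$ can be reduced exponentially if the work of choosing columns is disregarded.

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) in the following form. There is an absolute constant $C$ such that, for every probability measure on $X$ and every $\varepsilon\in(0,1/2]$, some set of at most $C(n/\varepsilon)\log(1/\varepsilon)$ points of $X$ meets every open half-space of measure greater than $\varepsilon$. If such a net is included in $X_t$, then by Lemma 1 either $x^t$ is optimal or $H_t$ has measure at most $\varepsilon$.

Non-extreme columns help for a simple reason. A half-space containing $x^*$ may contain only one of $n+1$ extreme points spanning $x^*$. It always contains half of any body that is symmetric about $x^*$.

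**Theorem 6 (Weak dependence on the solution).** *Let $L=1+\lceil\log_2(1/\delta^*)\rceil$.*

*(a) There is a deterministic rule, not requiring knowledge of $L$, that solves* [NLP] *with $O(n^2\log(2mL/n))$ columns in total and $O(n)$ columns in each master problem.*

*(b) There is a deterministic rule that solves* [NLP] *with $O(n^3\log(2n)\log m)$ columns, whatever the value of $\delta^*$.*

*Proof.* (a) Assume first that $L$, or an integer upper bound on it, is known. Consider the points of $X$ whose positive components are all at least $2^{-L}$. Classify them by which of the $mL$ inequalities
$$x_i\ge2^{-j},\qquad i=1,\dots,m,\quad j=1,\dots,L,$$
they satisfy. The bound on the number of cells in a hyperplane arrangement shows that there are at most $(emL/n)^n$ classes. Two points in the same class have the same support, and their components differ by a factor of at most two.

Choose a representative $c$ of each class, and let $Q_c=\{x\in X\mid x\le4c\}$. Let $\mu_0$ be the average of the uniform probability measures on the sets $Q_c$, each taken in its own affine hull.

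Let $\nu$ be the uniform probability measure on
$$M=\{x\in X\mid x\le2x^*\}=X\cap(2x^*-X),$$
the region of Macbeath (1952). It is symmetric about $x^*$. If $c$ represents the class of $x^*$, then $2x^*\le4c\le8x^*$, and so
$$M\subseteq Q_c\subseteq x^*+7(M-x^*).$$
Thus $M$ occupies a fraction at least $7^{-n}$ of $Q_c$. As measures,
$$\mu_0\ge\nu/\Lambda,\qquad\text{where }\Lambda=(7emL/n)^n. \tag{3}$$

In iteration $t\ge1$, let $X_t$ be spanned by $x^{t-1}$ and a $\frac1{16}$-net for the normalized measure $\mu_{t-1}$. If $x^t$ is not optimal, obtain $\mu_t$ by multiplying $\mu_{t-1}$ by 9 on $H_t$. Each such update multiplies the total mass by at most $1+8/16=3/2$.

Suppose that $x^1,\dots,x^t$ are not optimal. Let $N_t(x)$ be the number of the half-spaces $H_1,\dots,H_t$ that contain $x$. Each contains $x^*$, so $\int N_t\,d\nu\ge t/2$. By (3) and Jensen's inequality,
$$(3/2)^t\ge\mu_t(X)=\int9^{N_t}d\mu_0\ge 3^t/\Lambda .$$
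Hence $t\le n\log_2(7emL/n)$. Each iteration generates $O(n)$ columns.

For unknown $L$, try the values $\lceil(2m/n)^{2^j}\rceil$, $j=0,1,\dots$, and abandon each trial when it exceeds its iteration bound. Trial $j$ costs $O(2^jn^2\log(2m/n))$ columns. The sum up to the first sufficient value is $O(n^2\log(2mL/n))$.

(b) The polytope $X$ is a union of at most $m^n$ sets, each the convex hull of $n+1$ points. This follows by induction on the dimension, joining a point of $X$ to the sets that cover its facets. Keep those sets that have met every half-space $H_s$ so far. A set containing $x^*$ is always kept.

In each iteration, take a $1/(2n+2)$-net for the uniform measure on the spanning points of the kept sets, counted with multiplicity. A set meeting $H_t$ has a spanning point in $H_t$, so at most half of the sets survive an unsuccessful iteration. There are therefore at most $1+n\log_2m$ iterations, each with $O(n^2\log(2n))$ columns. □

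## 5 Lower Bounds for All Column Generation Rules

### 5.1 The Class of Rules

A *rule* produces columns $y^1,y^2,\ldots\in X$, the first of which is the starting point. It knows $X$, may use random numbers, and has unlimited computing power. The first column is chosen independently of $f$. When choosing $y^{t+1}$, the rule may examine $f$ in an arbitrarily small neighbourhood of
$$C_t=\operatorname{conv}\{y^1,\dots,y^t\}.$$
Formally, for fixed random numbers, replacing $f$ by a function that agrees with it near $C_t$ does not change $y^1,\dots,y^{t+1}$. Rules are assumed measurable. Let $T$ be the first $t$ such that $C_t$ contains an optimal solution.

This class includes the classical method, the gradient projection and Newton schemes of Larsson et al. (1997), and all methods in this paper. It allows any column dropping policy and derivatives of any order.

**Theorem 7 (Quadratically many columns are necessary).** *In each of the following cases there is an $n$-dimensional polytope on which every rule satisfies the stated bound for some infinitely differentiable convex function with a unique minimizer.*

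*(a) For $n\ge2$, the polytope is a cube, $\delta^*\ge1/3$, and $\mathbb E\,T\ge n^2/8-2$.*

*(b) For $n\ge4$ and $m\ge4n$, the polytope has at most $m$ facets, $\log(1/\delta^*)=O(n^3\log^3m)$, and $\mathbb E\,T\ge\frac1{32}n^2\log_2(m/n)-1$.*

As in the constructions of Nemirovski and Yudin (1983), the objective reveals its minimizer one layer at a time. Here the minimizer has two parts: a vertex, revealed bit by bit, and an interior point, revealed at ever finer scales. Each bit of the vertex makes, on average, at least half of the remaining useful columns useless for surrounding the interior point.

### 5.2 The Construction

Fix positive integers $q$, $p$ and $k$, and put
$$J=qp,\qquad R=Jk,\qquad\lambda=\frac1{7kR^2},\qquad\eta=\lambda^{R+2},\qquad\gamma_j=\eta^{2j}.$$

Split $\{1,\dots,J\}$ into $q$ consecutive blocks of length $p$, and let $i(j)$ be the block containing $j$. For $w\in\{0,1\}^J$, let $\tau_i^j$ be the sum of $w_l\gamma_l$ over the indices $l\le j$ in block $i$. Let $G_i\subset[0,1]$ be the set of the $2^p$ possible values of $\tau_i^J$, and define
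$$P_i=\operatorname{conv}\{(\tau,\tau^2)\mid\tau\in G_i\},\qquad X=P_1\times\dots\times P_q\times[-1,1]^k.$$
We write points as $x=(v,z)$, with $v_i=(v_{i1},v_{i2})$ and $z\in\mathbb R^k$. We pass to slack variables at the end.

Choose $w$ uniformly at random. Independently, choose independent vectors $u^1,\dots,u^R$, uniform on $[-1,1]^k$. Put
$$z^r=\sum_{l=1}^r\lambda^lu^l,\qquad v_i^*=\bigl(\tau_i^J,(\tau_i^J)^2\bigr),\qquad x^*=(v^*,z^R).$$

The affine function
$$\Phi_j(v)=\sum_{i\le i(j)}\bigl(v_{i2}-2\tau_i^jv_{i1}+(\tau_i^j)^2\bigr)$$
depends only on $w_1,\dots,w_j$. Call a column $(v,z)$ *$j$-live* if $\Phi_j(v)<\gamma_j^2/4$.

**Lemma 8 (Live columns).** *The function $\Phi_j$ is nonnegative on $X$, and $\Phi_j(v^*)\le(\eta\gamma_j)^2$. Given $w_1,\dots,w_{j-1}$, a column is $j$-live for at most one value of $w_j$. For $j\ge2$, every $j$-live column is $(j-1)$-live.*

*Proof.* Write each $v_i$ as the mean of $(\xi_i,\xi_i^2)$ for an auxiliary random variable $\xi_i$ on $G_i$. Then $\Phi_j(v)$ is the mean of $\sum_{i\le i(j)}(\xi_i-\tau_i^j)^2$. Hence $\sqrt{\Phi_j(v)}$ is a root mean square distance to the point $(\tau_i^j)_{i\le i(j)}$. In particular,
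$$\sqrt{\Phi_j(v^*)}\le\sum_{l>j}\gamma_l\le\eta\gamma_j.$$

The two values of $w_j$ give points at distance $\gamma_j$, so the triangle inequality proves the second assertion. It also gives $\sqrt{\Phi_{j-1}}\le\sqrt{\Phi_j}+\gamma_j$. The last assertion follows, since $3\gamma_j\le\gamma_{j-1}$. □

For $r=1,\dots,R$ and $j=\lceil r/k\rceil$, define the convex quadratic function
$$\psi_r(v,z)=\frac{\Phi_j(v)}{(\eta\gamma_j)^2}+\frac{\|z-z^r\|^2}{4k\lambda^{2r+2}}.$$
Since $\|z^R-z^r\|\le2\sqrt k\,\lambda^{r+1}$, Lemma 8 gives $\psi_r(x^*)\le2$.

Let $\theta$ be an infinitely differentiable convex function with $\theta(s)=|s|$ for $|s|\ge1$. The function
$$\operatorname{smax}(s,s')=\tfrac12\bigl(s+s'+\theta(s-s')\bigr)$$
is smooth, convex and nondecreasing in both arguments. It equals $\max\{s,s'\}$ when $|s-s'|\ge1$. Define
$$f_{R+1}(x)=\|x-x^*\|^2,\qquad f_r=\operatorname{smax}(\psi_r-5,\ \varepsilon_rf_{r+1}),\quad r=R,\dots,1,$$
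and let $f=f_1$. The constants $\varepsilon_r>0$ are chosen so that $|\varepsilon_rf_{r+1}|\le1$ on $X$ for all values of the random data. This is possible by compactness. The function $f$ is smooth and convex.

**Lemma 9 (Each layer hides the later ones).** *The point $x^*$ is the unique minimizer of $f$. If $\psi_r>9$ on a set $C\subseteq X$, then $x^*\notin C$, and near $C$ the function $f$ agrees with a smooth convex function determined by $\psi_1,\dots,\psi_r$.*

*Proof.* At $x^*$ we have $\psi_r-5\le-3$ and $\varepsilon_rf_{r+1}\ge-1$. So $f_r=\varepsilon_rf_{r+1}$ near $x^*$, for every $r$. Thus $f$ is locally a positive multiple of $\|x-x^*\|^2$, and convexity gives the first claim.

If $\psi_r>9$ on $C$, then $x^*\notin C$ because $\psi_r(x^*)\le2$. Moreover, $f_r=\psi_r-5$ near $C$, and the recursion from $f_r$ to $f_1$ involves only $\psi_1,\dots,\psi_{r-1}$. □

### 5.3 Proof of Theorem 7

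We first show that, averaged over the random data, every rule satisfies
$$\mathbb E\,T\ge\tfrac12qpk-1. \tag{4}$$
It suffices to do so with the rule's own random numbers fixed.

We reveal the data in stages $j=1,\dots,J$. Stage $j$ proceeds as follows.

1. Reveal $w_j$. Let $a_j$ be the number of $j$-live columns generated so far, so that $a_1=0$.
2. Let the rule generate $k-a_j$ further columns. After the $l$th of them, reveal $u^r$, where $r=(j-1)k+l$. A *failure* occurs if $\psi_r\le9$ somewhere on the hull of all columns generated so far.
3. Reveal the remaining vectors $u^r$ with $r\le jk$.

After the first failure, if any, replace the rule by one that repeats a fixed column. By Lemma 9 and induction, every column of this modified run is determined by the data revealed before it is generated.

By Lemma 8 and induction, $a_j\le k$, and there are at most $k$ columns that are $j$-live throughout stage $j$. For $j\ge2$, the bit $w_j$ is independent of the earlier data. Each $(j-1)$-live column is therefore $j$-live with probability at most $1/2$, and no other column is. Hence $\mathbb E\,a_j\le k/2$. The total number $N=\sum_j(k-a_j)$ of columns thus satisfies
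$$1\le N\le R,\qquad \mathbb E\,N\ge R/2 .$$

We next bound the probability of a failure when $u^r$ is revealed in stage $j$. The $z$-parts of the at most $k$ live columns lie in a hyperplane $\Pi\subset\mathbb R^k$, determined by the earlier data.

Suppose that a convex combination $(v,z)$ of the columns has $\psi_r(v,z)\le9$. Then $\Phi_j(v)\le9\eta^2\gamma_j^2$. As $\Phi_j$ is affine and nonnegative, the columns that are not $j$-live have total weight at most $36\eta^2<1$. So $z$ is within $72\sqrt k\,\eta^2$ of $\Pi$. Also $\|z-z^r\|\le6\sqrt k\,\lambda^{r+1}$.Since $72\eta^2\le\lambda^{r+1}$, it follows that
$$\operatorname{dist}(z^{r-1}+\lambda^ru^r,\ \Pi)\le7\sqrt k\,\lambda^{r+1},$$
where $z^0=0$. A unit normal of $\Pi$ has a component of absolute value at least $1/\sqrt k$. Given the other components of $u^r$, the corresponding one is confined to an interval of length $14k\lambda$. This has probability at most $7k\lambda=1/R^2$.

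The probability of any failure is therefore at most $1/R$. Without a failure, the modified run is the true run, and $T>N$ by Lemma 9. Thus $\mathbb E\,T\ge\mathbb E\,N-R/R$, which proves (4). For each rule, some realization of $f$ attains at least this average.

For (a), take $p=1$, $q=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$. Each $P_i$ is a segment, so $X$ is affinely a cube. The scaled slacks at $v^*$ are zero or one. The others, $(1\pm z_i^R)/2$, are at least $1/3$, because $\|z^R\|_\infty\le1/6$. Inequality (4) gives the stated bound.

For (b), take $q=\lfloor n/4\rfloor$, $k=n-2q$ and $p=\lceil\log_2(m/n)\rceil\ge2$. Then $X$ has dimension $n$ and $q2^p+2k\le m$ facets. Since $q\ge n/8$ and $k\ge n/2$, inequality (4) gives the stated bound.

It remains to estimate $\delta^*$. The edge of $P_i$ through the vertices with parameters $\tau'$ and $\tau''$ has slack $|(\tau-\tau')(\tau-\tau'')|\le1$ at the vertex with parameter $\tau$. Distinct elements of $G_i$ differ by at least $\gamma_J/2$. Hence $\delta^*\ge\gamma_J^2/4$, and
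$$\log(1/\delta^*)=O(JR\log(1/\lambda))=O(n^3\log^3m).\qquad\square$$

Theorems 5 and 7(a) give the first row of Table 1. Theorems 6 and 7(b) give the second and fourth rows.

## 6 Applications

### 6.1 The Stochastic Transportation Problem

Add a slack variable at each source of a stochastic transportation problem, and scale by the supplies. The feasible set is then a product of unit simplices: the variables are divided into groups, each summing to one. The route flow formulation of traffic assignment with given route sets has the same form. We assume that each group has at least two variables, so that $m\le2n$. For such sets, $\delta^*$ can be eliminated without losing polynomial solvability of the subproblems.

**Theorem 10 (Products of simplices).** *If $X$ is a product of unit simplices, then* [NLP] *is solved exactly with $O(n\log m)$ master problems and $O(n^2\log m)$ columns, whatever the value of $\delta^*$. Column generation requires one approximate solution of* [IEP] *and one convex quadratic program per iteration.*

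*Proof.* Let $\rho=1/(3mn)$ and $Z=\emptyset$, and initialize $K$ as in Step 0. Obtain $z$ as in Step 2. In each group, designate as dependent a variable at which $z$ is largest. Its value is at least $1/m$. Call the other $n$ variables free, and put $c_i=\max\{z_i-\rho,0\}$ for each of them. As columns, use the $n+1$ vertices of
$$\Sigma=\Bigl\{x\in\operatorname{aff}X\ \Big|\ x_i\ge c_i\ (i\text{ free}),\ \sum_{i\text{ free}}(x_i-c_i)\le2n\rho\Bigr\}.$$
Since $c_i-z_i\le\rho$, every dependent variable is at least $1/m-3n\rho=0$ on $\Sigma$. Thus $\Sigma\subseteq X$. A feasible point within distance $\rho$ of $z$ has $0\le x_i-c_i\le2\rho$ for all free $i$, and so lies in $\Sigma$.

If the resulting iterate $x^t$ is not optimal, let $\bar z$ be the projection of $z$ onto the closure of $X\cap H_t$. By Lemma 1, this set contains $x^*$, and $\|\bar z-z\|\ge\rho$. Hence
$$(\bar z-z)^T(x^*-z)\ge\|\bar z-z\|^2\ge\rho\|\bar z-z\|.$$
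Adding the inequality $(\bar z-z)^T(x-z)\ge0$ to $K$ therefore preserves $B_\emptyset(x^*,\rho)$. By Lemma 2, it multiplies $\omega(K)$ by at most $10/11$. This can happen at most $11n\ln(\sqrt m/\rho)$ times. □

A cube is a product of simplices, so Theorem 7(a) shows that this bound is within a logarithmic factor of the best possible for the class. The cube is also the unit flow polytope of $n$ pairs of parallel links in series. The objectives in Theorem 7 are not separable, however.

### 6.2 Problems with Uncertain Capacities

Small values of $\delta^*$ are exceptional for every fixed objective. The argument is related to the isolation lemma of Mulmuley et al. (1987).

Let $Y(d)=\{v\in\mathbb R^n\mid a_i^Tv\le d_i,\ i=1,\dots,m\}$. Assume that $Y(d^0)$ is nonempty and bounded, and let $\sigma>0$. Let $W$ bound all slacks on $Y(d^0+\sigma\mathbf 1)$, and let $f$ be pseudo-convex and continuously differentiable on that set.

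**Corollary 11 (Random right-hand sides).** *If the $d_i$ are independent and uniform on $[d_i^0,d_i^0+\sigma]$, the restarted method of Theorem 5 minimizes $f$ over $Y(d)$ exactly with an expected number of columns $O(n^2+n\log(mW/\sigma))$.*

*Proof.* Use the slacks divided by $W$ as variables. Let $v(d)$ be the lexicographically least optimal solution. Fix all components of $d$ except $d_i$, and let $\bar v$ be the solution corresponding to $d_i=d_i^0+\sigma$.

Suppose that constraint $i$ is inactive at $v(d)$. The first-order condition then shows that $v(d)$ is also optimal in the relaxed problem. Its optimal set is convex. If $v(d)\ne\bar v$, a short step towards $\bar v$ would give a lexicographically smaller optimal point of $Y(d)$. So $v(d)=\bar v$.

The $i$th scaled slack therefore lies in $(0,s)$ only if $0<d_i-a_i^T\bar v<Ws$. This has probability at most $Ws/\sigma$. Thus $\Pr(\delta^*<s)\le mWs/\sigma$. Since $W\ge\sigma$, integration gives $\mathbb E\ln(1/\delta^*)\le1+\ln(mW/\sigma)$, and Theorem 5 applies. □

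## 7 Conclusion

With suitable nonlinear subproblems, simplicial decomposition terminates exactly after $O(n^2+n\log(m/\delta^*))$ columns, however ill-conditioned the objective is. When $m\ge2n$ and $\log(m/\delta^*)=O(n)$, no rule in the class of Section 5.1 has a better worst-case order.

The results assume exact master solutions and do not bound the work of computing them. We have made no numerical comparison, and the lower bounds use very ill-conditioned functions.

Two questions remain open here for arbitrary $\delta^*$ on general polytopes. The first is to close the gap, about a factor $n$, in the last row of Table 1. The second is whether a polynomial number of columns can always be achieved with polynomially solvable subproblems.
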